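# Selective inference after black-box queries on overlapping subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst runs $K$ arbitrary, adaptively chosen queries on independent random subsamples of $n$ i.i.d. observations, sees only the answers, and then chooses a bounded function whose mean is to be estimated. Let the sampling rate $\rho$ be fixed. The unused observations estimate this mean with variance inflated by $(1-\rho)^{-K}$, and after $O(\log n)$ queries none is left. We reduce the inflation to $V=1+K\rho/(1-\rho)$ by weighting each observation linearly in the number of times it was used. This needs no knowledge of the queries.

If the answers have entropy at most $B$, the weighted mean has expected error $O(\sqrt{V/n}+B/n)$. If $B=o(n\wedge\sqrt{nV})$ and the variance of the chosen function is bounded below, it is asymptotically normal given the answers, outside a set of answers of vanishing probability. When $K\ll B\le n$, no estimator without access to the analyst's private randomness can improve the factor $V$ in the worst case. When $1\ll B\le n$ and every observation has been used, the term $B/n$ is unavoidable.

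For queries that can be rerun, we construct a carving pivot that is valid in the same conditional sense when $KB=o(\sqrt n)$. For an approximately centered target, its interval is asymptotically never longer than the weighted one. For a fixed number of asymptotically linear queries, it then agrees with the Gaussian multiple-splits pivot of Markovic and Taylor (2016).

## 1. Introduction

Selective inference asks for tests and intervals that are valid conditional on what an analyst learned while choosing a question (Fithian, Sun and Taylor, 2014; Lee et al., 2016; Tian and Taylor, 2018). Markovic and Taylor (2016) developed this program for an analyst who makes several queries. In their last application, *multiple splits*, each query is run on its own random subsample, and the target is chosen after all the answers $M=(M_1,\dots,M_K)$ have been seen. They treat each split as an independent Gaussian randomization of a fixed-dimensional, asymptotically normal statistic.

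That approximation gives up the main attraction of data splitting, which is that the selection method can be anything (Rinaldo, Wasserman and G'Sell, 2019). It also makes a surprising prediction. Ten random half-samples leave $1/1024$ of the data unseen, but the Gaussian model says that at least $1/11$ of the information remains. We prove that this prediction holds for arbitrary queries whose answers are not too long, even when no observation is unseen.

Existing conditional methods do not cover this setting. Panigrahi (2023) justifies carving after one split for explicitly described selection events in fixed dimension. Liu, Markovic-Voronov and Taylor (2022) allow a black box, provided it depends on the data through an asymptotically Gaussian summary. Multisplitting and multicarving (Meinshausen, Meier and Bühlmann, 2009; Schultheiss, Renaux and Bühlmann, 2021) aggregate p-values computed within each split, without conditioning on all the answers jointly. Neufeld, Perry and Witten (2026) review the area.

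The closest work with unrestricted queries is Blanc (2023), whose model of subsampling queries we essentially adopt. He controls the bias of uncorrected answers through mutual information. For a transcript of entropy $B$, the general information bound on the bias of a sample mean is $O(\sqrt{B/n})$ (Russo and Zou, 2016; Xu and Raginsky, 2017). Such bounds do not provide a conditional pivot. The related coverage bound of Banerjee (2026) recovers the nominal level only when the information tends to zero.

### 1.1. Contributions of this paper

Throughout, the data are i.i.d., the target is the mean of a bounded function, and the answers have entropy at most $B$. The following summary takes a fixed sampling rate.

**(T1) Selective CLT for black-box queries.** A closed-form estimator has error $O(\sqrt{K/n}+B/n)$, which improves on $\sqrt{B/n}$ whenever $K\ll B\ll n$. For nondegenerate targets and $B=o(n\wedge\sqrt{nK})$, its conditional coverage converges in probability to the nominal level. For fixed $K$, coverage converges for every outcome of probability $e^{-o(\sqrt n)}$.

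**(T2) Carving without a holdout.** If the queries can be rerun and $KB=o(\sqrt n)$, a second pivot is conditionally uniform up to a vanishing average error. For approximately centered, nondegenerate targets, its interval is asymptotically never longer than that of (T1). Under a local Gaussian approximation with fixed $K$, it recovers the Gaussian carving pivot.

**(T3) Matching lower bounds.** Consider estimators without access to the analyst's private randomness, and let $K\ll B\le n$. The variance in (T1) is optimal, including its constant. If every observation has been used, the minimax error has order $\sqrt{K/n}+B/n$.

### 1.2. Outline

Section 2 derives the estimator in a simple example, and Section 3 gives the general setup. Sections 4, 5 and 6 contain (T1), (T2) and (T3). The proofs are in the supplement.

## 2. Simple example: inference for the mean after multiple splits

Let $y_1,\dots,y_n$ have mean $\theta$ and variance one. Let $\sigma_{ik}\sim\mathrm{Bernoulli}(\rho)$ indicate that observation $i$ is in subsample $k$, and suppose that query $k$ thresholds its subsample mean. To first order, its answer is a function of $T+\omega_k$, where
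$$
T=\frac1{\sqrt n}\sum_i(y_i-\theta),\qquad \omega_k=\frac1{\sqrt n}\sum_i\Big(\frac{\sigma_{ik}}\rho-1\Big)(y_i-\theta).
$$
For fixed $K$, the variables $T,\omega_1,\dots,\omega_K$ are asymptotically independent Gaussians, and $\operatorname{Var}\omega_k=(1-\rho)/\rho$. Put $N_i=\sum_k\sigma_{ik}$ and $V=1+K\rho/(1-\rho)$. Then
$$
T-\frac{\rho}{1-\rho}\sum_k\omega_k=\frac1{\sqrt n}\sum_i\Big(V-\frac{N_i}{1-\rho}\Big)(y_i-\theta)
$$
has variance $V$ and is uncorrelated with every $T+\omega_k$. It is therefore asymptotically independent of the answers. This is the familiar orthogonalization for Gaussian randomization (Tian and Taylor, 2018; Rasines and Young, 2023).

The same weights have a second interpretation. With $\xi_{ik}=(\rho-\sigma_{ik})/(1-\rho)$, the estimator based on unseen observations uses the weights
$$
\frac{\mathbf 1\{N_i=0\}}{(1-\rho)^K}=\prod_k(1+\xi_{ik}).
$$
The Gaussian weights $V-N_i/(1-\rho)=1+\sum_k\xi_{ik}$ are the linear part of this product. We will show that the higher-order terms, which cause the exponential variance, correct a bias of only $O(B/n)$, whatever the queries are.

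## 3. General setup

Let $X=(X_1,\dots,X_n)$ be i.i.d. from $P$ on a standard Borel space. Fix $K$ and rates $0<\rho_k\le\bar\rho<1$ in advance. Let $\sigma_{ik}\sim\mathrm{Bernoulli}(\rho_k)$ be independent of each other and of $X$. Query $k$ receives the earlier answers and the view $Y_k=((i,X_i):\sigma_{ik}=1)$, and returns an answer $M_k$ in a countable set. Thus
$$
\mathbb P(M=m\mid X,\sigma)=\prod_{k=1}^K q_k(m_k\mid m_{<k},Y_k) \tag{1}
$$
for arbitrary probability kernels $q_k$.

The analyst learns about $(X,\sigma)$ only through $M$, and chooses a function $h_M$ with values in $[-1,1]$. Write $\theta_m=\int h_m\,dP$ and $s_m^2=\operatorname{Var}_P h_m$. The target is $\theta_M$. The queries and the map $m\mapsto h_m$ may depend on $P$, so the analyst may have any amount of outside knowledge. Everything except $\bar\rho$ may depend on $n$.

We use two assumptions.

- The entropy of the answers, in nats, satisfies
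$$H(M)\le B,\qquad B\ge1. \tag{H}$$
This holds if there are at most $e^B$ possible transcripts.

- The target is nondegenerate:
$$s_m\ge s_0>0\quad\text{for all }m. \tag{Var}$$

The analyst and the queries may also share a random *seed*, independent of $(X,\sigma)$. Entropies and conditional laws are then taken given the seed. Our finite-sample bounds are concave in the entropy, so it suffices to prove them with the seed fixed. Constants $C$ depend only on $\bar\rho$.

**Remark 1** (Other resampling schemes). Suppose there are at most $e^B$ transcripts, $K=o(n^2)$, and query $k$ uses a uniformly random subset of size $n_k$. Put $\rho_k=n_k/n+\sqrt{(\log n)/n}$ and pad the subset at random to size $\mathrm{Binomial}(n,\rho_k)$. By Hoeffding's inequality, this is possible for all $k$ except with probability $K/n^2$. Each query is now a randomized query on a Bernoulli subsample, so Corollary 4(a) applies with the padded subsets. A bootstrap sample is handled in the same way through its distinct observations, with $\rho_k=1-e^{-1}+o(1)$.

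## 4. Selective CLT

Define
$$
\xi_{ik}=\frac{\rho_k-\sigma_{ik}}{1-\rho_k},\qquad w_i=1+\sum_k\xi_{ik},\qquad V=\mathbb Ew_i^2=1+\sum_k\frac{\rho_k}{1-\rho_k}.
$$
Let $\bar h$ and $\hat s^2$ be the sample mean and variance of $h_i=h_M(X_i)$. The estimator is
$$
\hat\theta=\bar h+\frac1n\sum_i w_i(h_i-\bar h). \tag{2}
$$
With equal rates, $\hat\theta=\bar h-\widehat{\operatorname{Cov}}(N_i,h_i)/(1-\rho)$. This resembles Efron's (1983) bootstrap correction for optimism. Here, however, the counts come from the subsamples actually used for selection, and nothing is refitted.

**Theorem 2** (Accuracy). *Under (H),*
$$
\mathbb E|\hat\theta-\theta_M|\le4\sqrt{\frac Vn}+\frac{12B}{(1-\bar\rho)^2\,n}.
$$

To measure conditional normality, put
$$
\Delta(m)=\sup_g\left|\mathbb E\Big[g\Big(\frac{\hat\theta-\theta_m}{s_m\sqrt{V/n}}\Big)\,\Big|\,M=m\Big]-\mathbb Eg(\mathcal N(0,1))\right|,
$$
where $g$ ranges over functions whose first three derivatives are bounded by one.

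**Theorem 3** (Selective CLT). *Assume (Var).*

*(a) Under (H),*
$$
\mathbb E\Delta(M)\le\frac C{s_0^3}\left(\frac B{\sqrt{nV}}+\sqrt{\frac Bn}\right).
$$

*(b) For every $m$ of positive probability, with $C_K$ depending only on $K$ and $\bar\rho$,*
$$
\Delta(m)\le\frac{C_K}{s_0^3}\cdot\frac{1-\log\mathbb P(M=m)}{\sqrt n}.
$$

Let $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\mathcal I=\hat\theta\pm z_\alpha\hat s\sqrt{V/n}$.

**Corollary 4** (Coverage). *Assume (Var) with $s_0$ fixed. The following hold uniformly over $P$, the queries and the choice of target.*

*(a) If (H) holds with $B=o(n\wedge\sqrt{nV})$, then*
$$\mathbb E\big|\mathbb P(\theta_M\in\mathcal I\mid M)-(1-\alpha)\big|\to0.$$

*(b) If $K$ is fixed and $-\log\mathbb P(M=m)=o(\sqrt n)$, then $\mathbb P(\theta_m\in\mathcal I\mid M=m)\to1-\alpha$.*

The interval behaves as if a holdout of $n/V$ observations had been reserved in advance.

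**Remark 5** (Variable selection). Fix $\rho$, and let each query report at most $s$ of $p$ variables with their signs. It may use the cross-validated LASSO, a random forest or any other method. Then we may take $B=Ks\log(2p+1)$, and Corollary 4(a) requires only $s\log(2p+1)=o(\sqrt{n/K})$.

The target may also be a function of a fixed number of bounded means, with bounded first and second derivatives near the truth. Apply (2) to each mean. The linear term is covered by Theorem 3, and the remainder is $O_P(V/n)=o_P(\sqrt{V/n})$ by Theorem 2. For bounded data, this includes nondegenerate least squares coefficients in a well-conditioned final model of bounded size.

## 5. Data carving after multiple splits

The interval $\mathcal I$ pays for every query, including those that reveal nothing about the target. Carving recovers this loss when the queries can be rerun.

### 5.1. The pivot

For multipliers $v=(v_1,\dots,v_n)$, consider a fresh subsample that contains $x_i$ with probability $\rho_kv_i$, independently over $i$. Let $p_k(v)$ be the probability that query $k$, with earlier answers $m_{<k}$, returns $m_k$ on this subsample. Put
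$$L_m(x;v)=\prod_kp_k(v).$$
Each factor involves one recorded query, so the analyst's decisions need not be reproduced. We treat these probabilities as computed exactly.

Fix $0<\eta\le(1-\bar\rho)/8$. For $a\in[-1,1]$, let
$$r_a(x)=1-\eta\,(1+a\,h_M(x)).$$

1. Draw $A\sim\mathrm{Unif}[-1,1]$.
2. Keep observation $i$ with probability $r_A(X_i)$, independently. Let $\varepsilon_i$ indicate that it is kept, and let $D$ be the number deleted.
3. For a hypothesized value $\vartheta\in[-1,1]$, compute
$$
f_\vartheta(a)=(1+a\vartheta)^D\,L_M(X;\varepsilon/r_a)\prod_{i:\varepsilon_i=1}r_a(X_i),\qquad
\mathcal P(\vartheta)=\frac{\int_{-1}^Af_\vartheta(a)\,da}{\int_{-1}^1f_\vartheta(a)\,da}.
$$

Here $\varepsilon/r_a$ has coordinates $\varepsilon_i/r_a(X_i)$, and $\mathcal P=1/2$ if the denominator vanishes.

The deletion shifts the sample mean of $h_M$ by a random amount. Dividing the inclusion probabilities by $r_A$ undoes this shift for each query separately. The pivot checks whether the shift inferred under $\vartheta$ agrees with the shift that was drawn. The family $f_\vartheta$ has monotone likelihood ratio, so $\mathcal P$ is nonincreasing and
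$$\mathcal I^{\rm carve}=\{\vartheta:\alpha/2\le\mathcal P(\vartheta)\le1-\alpha/2\}$$
is an interval.

**Theorem 6** (Validity). *Under (H),*
$$
\mathbb E\,d_{\rm TV}\big(\mathcal L(\mathcal P(\theta_M)\mid M),\,\mathrm{Unif}[0,1]\big)\le C(K\eta B)^{1/3}.
$$

### 5.2. Power

If $KB=o(\sqrt n)$, we can choose $\eta$ so that
$$\eta\sqrt n\to\infty,\qquad K\eta B\to0. \tag{R}$$
The next result is a black-box counterpart of the Gaussian length bound of Kivaranovic and Leeb (2020).

**Theorem 7** (Length). *Assume (H), (R), (Var) with $s_0$ fixed, and $\theta_M=o_P(\sqrt\eta)$. Then the length of $\mathcal I^{\rm carve}$ is at most $(2z_\alpha+o_P(1))\,s_M\sqrt{V/n}$.*

To compare with Gaussian carving, fix $K$ and the rates, and consider a sequence of outcomes $m=m_n$. Let $\zeta$ take values in $\mathbb R^d$, with $d$ fixed, and have mean zero and bounded third moments. Suppose that $s_m\to s>0$, $\operatorname{Cov}(\zeta,h_m)\to c$, and $\operatorname{Cov}\zeta\to\Sigma$ with $\Sigma$ nonsingular. Assume that, before selection,
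$$
q_k(m_k\mid m_{<k},Y_k)=\psi_k\Big(\frac1{\rho_k\sqrt n}\sum_i\sigma_{ik}\zeta(X_i)\Big)+o_P(1), \tag{AL}
$$
where each $\psi_k:\mathbb R^d\to[0,1]$ is almost everywhere continuous and not almost everywhere zero. Asymptotically affine selection events under local alternatives have this form. Put
$$\Psi_k(z)=\mathbb E\psi_k(z+\omega_k),\qquad\omega_k\sim\mathcal N\big(0,\tfrac{1-\rho_k}{\rho_k}\Sigma\big).$$

**Theorem 8** (Agreement with Gaussian carving). *Assume (AL), $\eta\to0$, $\eta\sqrt n\to\infty$ and $\theta_m=o(\sqrt\eta)$. Fix $u$, and put $\vartheta_u=\theta_m+u/\sqrt n$, $T=\sqrt n(\bar h-\vartheta_u)$ and $Z=n^{-1/2}\sum_i\zeta(X_i)$. Conditional on $M=m$,*
$$
\mathcal P(\vartheta_u)=\frac{\int_{-\infty}^0e^{-tT-t^2s^2/2}\prod_k\Psi_k(Z+tc)\,dt}{\int_{-\infty}^\infty e^{-tT-t^2s^2/2}\prod_k\Psi_k(Z+tc)\,dt}+o_P(1).
$$

Substituting $T'=T+ts^2$ identifies this ratio as the distribution function, at the observed $T$, of the Gaussian selective law in Markovic and Taylor (2016, Section 9.2), given the nuisance statistic. If every $\psi_k$ equals one, it is the classical pivot $\Phi(T/s)$.

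**Remark 9** (Centering). Under (R), the centering condition can be arranged by one more query, at rate $n^{-1/2}$. It reports its subsample mean of $h_M$, rounded to a randomly shifted grid of mesh $\gamma$, where $n^{-1/4}\ll\gamma\ll\sqrt\eta$. By Lemma 13, the answer $c_0$ satisfies
$$c_0-\theta_M=O_P(\sqrt{B/n}+\gamma)=o_P(\sqrt\eta).$$
Now use $(h_M-c_0)/2$. This adds $o(1)$ to $V$ and $O(\log n)$ to $B$, and (R) must hold for the enlarged $B$. In Theorem 8 the extra answer is asymptotically deterministic given the grid, and its factor tends to one by the contiguity step of the proof.

## 6. Lower bounds

Let all rates equal a fixed $\rho$. An estimator $\tilde\theta$ may be any function of $(X,\sigma,M,h_M)$. It is not given $P$ or the seed. Suprema are over distributions and analysts satisfying (H), and (Var) with $s_0=1/2$.

**Theorem 10** (The factor $V$). *If $K=o(n)$ and $B/K\to\infty$, then for every sequence of estimators and every $z>0$,*
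$$
\liminf_n\ \sup\ \mathbb P\big(|\tilde\theta-\theta_M|>z\,s_M\sqrt{V/n}\big)\ge2(1-\Phi(z)).
$$

Thus $\mathcal I$ cannot be uniformly shortened by a constant factor, even if only unconditional coverage is required.

**Theorem 11** (The term $B/n$). *If $n(1-\rho)^K\to0$, $B\to\infty$ and $B\le n$, there is $c_\rho>0$ such that every sequence of estimators satisfies*
$$
\liminf_n\ \sup\ \mathbb P\big(|\tilde\theta-\theta_M|\ge c_\rho B/n\big)\ge\tfrac12.
$$
*This holds even for deterministic queries known to the estimator.*

Under the hypotheses of both theorems, Theorem 2 shows that the minimax expected error has order $\sqrt{K/n}+B/n$. In particular, the entropy threshold $\sqrt{nV}$ in Corollary 4(a) then has the right order.

## 7. Conclusion

For bounded targets and sufficiently short answers, the variance costs of queries on overlapping subsamples add. The Gaussian model of multiple splits gives the correct worst-case cost even when the queries have no Gaussian limit.

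Three limitations remain. For growing $K$, our guarantees average over transcripts, and we do not know the sharp guarantee for each rare transcript. We do not know whether the factor $K$ in Theorem 6 is needed. Finally, estimating $p_k$ by reruns may take time exponential in the length of answer $k$, although (2) needs no reruns.

---

# SUPPLEMENT

## A. Proofs of Section 4

Write $\tilde h_i=h_i-\theta_M$ and $\sigma_i=(\sigma_{ik})_{k\le K}$. Let $\mathcal F_i$ be generated by $M$ and $(X_j,\sigma_j)_{j\le i}$. Let $\mu$ be the law of $(X_1,\sigma_1)$, and let $\nu_i$ be the law of $(X_i,\sigma_i)$ given $\mathcal F_{i-1}$. By the chain rule,
$$
\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|\mu)=I(M;X,\sigma)\le B. \tag{3}
$$

The first lemma is the main step. It conditions on variables that make the views independent, a device from parallel repetition (Raz, 1998).

**Lemma 12** (Drift). *Under (H),*
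$$\sum_i\mathbb E\big|\mathbb E[w_i\tilde h_i\mid\mathcal F_{i-1}]\big|\le\frac{12B}{(1-\bar\rho)^2}.$$

*Proof.* Let $\mathcal G_i$ be generated by $(M,X,\sigma_1,\dots,\sigma_{i-1})$, and put $\delta_{ik}=\mathbb E[\xi_{ik}\mid\mathcal G_i]\ge-1$.

By (1), the law of $\sigma$ given $(X,M)$ is a product over $k$, and its $k$th factor depends on $M$ only through $M_{\le k}$. Conditioning on $\sigma_1,\dots,\sigma_{i-1}$ preserves this structure. There are two consequences.

First, $\sigma_{i1},\dots,\sigma_{iK}$ are independent given $\mathcal G_i$. Pinsker's inequality and the chain rule give
$$
\sum_{i,k}\mathbb E\delta_{ik}^2\le\frac{I(M;\sigma\mid X)}{2(1-\bar\rho)^2}\le\frac B{2(1-\bar\rho)^2}. \tag{4}
$$

Second, $\delta_{ik}=\mathbb E[\xi_{ik}\mid X,\sigma_1,\dots,\sigma_{i-1},M_{\le k}]$. Since $\sigma_{ik}$ is independent of $(X,\sigma_1,\dots,\sigma_{i-1},M_{<k})$, the variables $\delta_{i1},\dots,\delta_{iK}$ are martingale differences in $k$.

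The product $\prod_k(1+\xi_{ik})$ is a constant multiple of $\mathbf 1\{\sigma_i=0\}$. On that event, (1) does not involve $X_i$, so $X_i$ has conditional law $P$ given $\mathcal F_{i-1}$. Hence
$$
0=\mathbb E\Big[\tilde h_i\prod_k(1+\xi_{ik})\,\Big|\,\mathcal F_{i-1}\Big]=\mathbb E\Big[\tilde h_i\prod_k(1+\delta_{ik})\,\Big|\,\mathcal F_{i-1}\Big],
$$
where the second equality follows by conditioning on $\mathcal G_i$. Put
$$
S_i=\sum_k\delta_{ik},\qquad Q_i=\sum_k\delta_{ik}^2,\qquad R_i=\prod_k(1+\delta_{ik})-1-S_i.
$$
Since $\mathbb E[w_i\mid\mathcal G_i]=1+S_i$, we obtain
$$
\mathbb E[w_i\tilde h_i\mid\mathcal F_{i-1}]=-\mathbb E[\tilde h_iR_i\mid\mathcal F_{i-1}]. \tag{5}
$$

It remains to bound $R_i$. If $Q_i\le1/4$, then $\log(1+\delta_{ik})\ge\delta_{ik}-\delta_{ik}^2$ for all $k$, so
$$R_i\ge e^{S_i-Q_i}-1-S_i\ge-Q_i.$$
If $Q_i>1/4$, nonnegativity of the product gives
$$R_i\ge-1-|S_i|\ge-4Q_i-2\sqrt{Q_i}\,|S_i|\ge-5Q_i-S_i^2.$$
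The martingale property gives $\mathbb ER_i=0$ and $\mathbb ES_i^2=\mathbb EQ_i$. Therefore
$$\mathbb E|R_i|=2\,\mathbb E(R_i)_-\le12\,\mathbb EQ_i.$$
Combine this with (4), (5) and $|\tilde h_i|\le2$. ∎

**Lemma 13** (Averages). *Under (H), if $|g_m(x,\sigma)|\le b$ for all $m$, then*
$$
\mathbb E\Big(\frac1n\sum_ig_M(X_i,\sigma_i)-\mu g_M\Big)^2\le\frac{6b^2B}n.
$$

*Proof.* The average of the martingale differences $g_M(X_i,\sigma_i)-\nu_ig_M$ has second moment at most $b^2/n$. By Pinsker's inequality, $(\nu_ig_M-\mu g_M)^2\le2b^2\,\mathrm{KL}(\nu_i\|\mu)$. Apply (3) and $B\ge1$. ∎

**Proof of Theorem 2.** With $\bar w=n^{-1}\sum_iw_i$,
$$
\hat\theta-\theta_M=\frac1n\sum_iw_i\tilde h_i+(1-\bar w)(\bar h-\theta_M). \tag{6}
$$
Lemma 12 bounds the predictable part of $\sum_iw_i\tilde h_i$. Its martingale part has second moment at most $4nV$. The last term of (6) has mean absolute value at most $2\sqrt{V/n}$. ∎

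**Proof of Theorem 3.** Put $F_i=w_i\tilde h_i/(s_M\sqrt{nV})$. Let $G_i\sim\mathcal N(0,1/n)$ be independent of each other and of everything else. Use Lindeberg's replacement, expanding $g$ to third order at $\sum_{j<i}F_j+\sum_{j>i}G_j$. Together with (6), this bounds $\Delta(M)$ by the conditional expectation, given $M$, of
$$
\sum_i\Big(\big|\mathbb E[F_i\mid\mathcal F_{i-1}]\big|+\big|\mathbb E[F_i^2\mid\mathcal F_{i-1}]-\tfrac1n\big|+|F_i|^3+|G_i|^3\Big)+\frac{|1-\bar w|\,|\bar h-\theta_M|}{s_0\sqrt{V/n}}. \tag{7}
$$

(a) By Lemma 12, the first terms contribute at most $CB/(s_0\sqrt{nV})$ in expectation. The $\xi_{ik}$ are independent, centered and bounded by $C$, so $\mathbb Ew_i^4\le CV^2$. The cubic terms therefore contribute at most $C/(s_0^3\sqrt n)$. By Cauchy–Schwarz and Lemma 13, the last term contributes at most $\sqrt{6B/n}/s_0$.

For the variance terms, let $\chi(x,\sigma_i)=w_i^2(h_M(x)-\theta_M)^2/(s_M^2V)$. Then $\mu\chi=1$ and $\nu_i\chi=n\,\mathbb E[F_i^2\mid\mathcal F_{i-1}]$. Cauchy–Schwarz and the inequality $\int(\sqrt{d\nu_i}-\sqrt{d\mu})^2\le\mathrm{KL}(\nu_i\|\mu)$ give
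$$
|\nu_i\chi-1|\le\sqrt{2(\nu_i\chi^2+\mu\chi^2)\,\mathrm{KL}(\nu_i\|\mu)}.
$$
The fourth moment bound gives $\mathbb E(\nu_i\chi^2+\mu\chi^2)\le C/s_0^4$. By (3) and Cauchy–Schwarz, the variance terms contribute at most $Cs_0^{-2}\sqrt{B/n}$. Since $s_0\le1\le B$, this proves (a).

(b) Put $\beta=1-\log\mathbb P(M=m)$. Given $M=m$, the law of $(X,\sigma)$ has density at most $e^\beta$ with respect to $\mu^n$, so its relative entropy is at most $\beta$. The bounds in (3), (4) and Lemma 13 therefore hold under this law, with $\beta$ in place of $B$.

Expanding the product gives $|R_i|\le C_KQ_i$ pointwise. By (5), the first terms of (7) contribute at most $C_K\beta/(s_0\sqrt n)$. Since $|w_i|\le C_K$, the variance and cubic terms are bounded as in (a). For the last term, apply Lemma 13 to both $w_i$ and $h_i$. ∎

**Proof of Corollary 4.** Convergence of $\Delta$ to zero implies weak convergence to $\mathcal N(0,1)$. Lemma 13, or its conditional version in case (b), gives $\hat s/s_M\to1$ in probability. Apply Slutsky's lemma. All the bounds used are uniform. ∎

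## B. Proofs of Section 5

### B.1. Validity

Put $\kappa=4\eta/(1-\bar\rho)\le1/2$. Our choice of $\eta$ ensures $\bar\rho/(1-2\eta)\le(1+\bar\rho)/2$. The next lemma is related to the leave-many-out stability of Blanc (2023). It holds for each fixed answer.

**Lemma 14** (Thinning). *Fix $m$, $x$ and $v\in[0,(1-2\eta)^{-1}]^n$, and write $L=L_m(x;v)$. Let $e_i\sim\mathrm{Bernoulli}(1-d_i)$ be independent, with $0\le d_i\le2\eta$, and put $v_i'=v_ie_i/(1-d_i)$. Then*
$$
\mathbb E\big(L-L_m(x;v')\big)_+\le L\sqrt{\kappa K\log(1/L)},
$$
*where the right side is zero if $L=0$.*

*Proof.* Assume $L>0$ and fix $k$. Given $e$, draw independent inclusion indicators $b_i\sim\mathrm{Bernoulli}(\rho_kv_i')$. Marginally, $b$ has the product law $\pi$ with means $\pi_i=\rho_kv_i$.

The pair $(b,e)$ can also be generated in the opposite order. Draw $b\sim\pi$. Independently draw a set $E$ that contains each $i$, independently, with probability $d_i/(1-\pi_i)\le\kappa$. Set $e_i=b_i$ on $E$ and $e_i=1$ elsewhere.

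Condition on query $k$ returning $m_k$. The conditional law $\nu$ of $b$ satisfies $\mathrm{KL}(\nu\|\pi)\le\log(1/p_k(v))$. The conditional law of $e$ has density $U_k=p_k(v')/p_k(v)$ with respect to its original law.

Write the chain rule as $\mathrm{KL}(\nu\|\pi)=\sum_ic_i$, where the $i$th term conditions on $b_1,\dots,b_{i-1}$. By convexity, the marginals on any set $E$ satisfy $\mathrm{KL}(\nu_E\|\pi_E)\le\sum_{i\in E}c_i$. Data processing gives
$$
\mathbb E[U_k\log U_k]\le\mathbb E\sum_{i\in E}c_i\le\kappa\log(1/p_k(v)).
$$
By Pinsker's inequality, $\mathbb E(1-U_k)_+\le\sqrt{\kappa\log(1/p_k(v))}$. Finally, use $(1-\prod_kU_k)_+\le\sum_k(1-U_k)_+$ and Cauchy–Schwarz. ∎

**Proof of Theorem 6.** Define a measure $\Lambda$ on $(m,a,x,\varepsilon,\varepsilon')$ as follows. Take counting measure on $m$, the uniform law for $a$, and $P^n$ for $x$. Given these, draw independently
$$
\varepsilon_i\sim\mathrm{Bernoulli}(r_a(x_i)),\qquad\varepsilon_i'\sim\mathrm{Bernoulli}\Big(\frac{1-2\eta}{r_a(x_i)}\Big),
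$$
where $r_a$ is built from $h_m$. Consider three densities with respect to $\Lambda$:
$$
\ell_0=L_m(x;1),\qquad\ell_1=L_m(x;\varepsilon/r_a),\qquad\ell_2=L_m\Big(x;\frac{\varepsilon\varepsilon'}{1-2\eta}\Big).
$$

The first is the true law of the procedure.

The second makes the pivot exact. Indeed, $\ell_1$ does not involve the deleted observations, and integrating out each of them gives $\eta(1+a\theta_m)$. Given $m$, $\varepsilon$ and the kept observations, the density of $a$ is therefore proportional to $f_{\theta_m}(a)$. So $\mathcal P(\theta_m)$ is uniform under $\ell_1\Lambda$ restricted to any fixed $m$.

The third controls the mass of the second. Whatever $(m,a,x)$ is, the products $\varepsilon_i\varepsilon_i'$ are i.i.d. $\mathrm{Bernoulli}(1-2\eta)$. Also, $\sum_mL_m(x;v)=1$ for fixed $x$ and $v$. Hence $\int\ell_2\,d\Lambda=1$.

Put $\epsilon=(\kappa KB)^{1/3}$. We may assume $\epsilon\le1/2$. Since $\int\ell_0\log(1/\ell_0)\,d\Lambda=H(M\mid X)\le B$, Lemma 14 and Jensen's inequality give
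$$
\int(\ell_0-\ell_1)_+\,d\Lambda\le\sqrt{\kappa KB}\le\epsilon. \tag{8}
$$

Let $\mathcal T=\{m:\mathbb P(M=m)\ge e^{-B/\epsilon}\}$. Then $|\mathcal T|\le e^{B/\epsilon}$, and $\mathbb P(M\notin\mathcal T)\le\epsilon$ by Markov's inequality. Put $W=\int_{\mathcal T}\ell_1\,d\Lambda$. If $W\ge1$, Jensen's inequality gives
$$
\frac1W\int_{\mathcal T}\ell_1\log\frac1{\ell_1}\,d\Lambda\le\log\frac{|\mathcal T|}W\le\frac B\epsilon.
$$
Applying Lemma 14 to the second thinning, with $v=\varepsilon/r_a$, now yields
$$
W\le1+\int_{\mathcal T}(\ell_1-\ell_2)_+\,d\Lambda\le1+W\sqrt{\kappa KB/\epsilon}=1+W\epsilon.
$$
Thus $W\le1+2\epsilon$ in all cases, and
$$
\int|\ell_0-\ell_1\mathbf 1_{\mathcal T}|\,d\Lambda=2\int(\ell_0-\ell_1\mathbf 1_{\mathcal T})_+\,d\Lambda+W-1\le6\epsilon.
$$
For any Borel sets $E_m\subset[0,1]$, the function $\mathbf 1\{\mathcal P(\theta_m)\in E_m\}-\mathrm{Leb}(E_m)$ is bounded by one in absolute value and integrates to zero against $\ell_1\mathbf 1_{\mathcal T}$. Its true expectation is therefore at most $6\epsilon$. Take the supremum over the sets $E_m$. ∎

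### B.2. Power

**Lemma 15** (Gaussian comparison). *For each $n$, let $f_u(t)$ be a smooth family of positive probability densities. Suppose the intervals over which $u$ and $t$ range eventually contain every bounded set. Suppose also that, uniformly over bounded $u$,*
$$
\partial_u\partial_t\log f_u\ge1-o(1)\ \text{ for all }t,\qquad\partial_t^2\log f_u\ge-1-o(1)\ \text{ on bounded sets of }t.
$$
*Put $\Gamma(u)=\Phi^{-1}(\int_{t<0}f_u)$. If $u=u_n$ and $\Gamma(u)$ are bounded, then for fixed $\lambda>0$,*
$$
\Gamma(u+\lambda)\le\Gamma(u)-\lambda+o(1),\qquad\Gamma(u-\lambda)\ge\Gamma(u)+\lambda-o(1).
$$

*Proof.* Let $z(t)=\Phi^{-1}(\int_{-\infty}^tf_u)$, and consider points at which $t$ and $z=z(t)$ are bounded. If $\partial_t\log f_u(t)\ge-z$, the second derivative bound gives, for fixed $R$,
$$
1-\Phi(z)\ge(1-o(1))f_u(t)\int_0^Re^{-zx-x^2/2}dx=(1-o(1))f_u(t)\frac{\Phi(z+R)-\Phi(z)}{\phi(z)}.
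$$
Otherwise, integrate to the left of $t$ in the same way. Since $R$ is arbitrary, $z'(t)=f_u(t)/\phi(z)\le1+o(1)$ at such points. With $z_0=\Gamma(u)$, it follows that
$$|z(t)-z_0|\wedge R\le(1+o(1))|t|$$
for all $t$ and each fixed $R$.

Normalize $f_{u+\lambda}/f_u$ to equal one at $t=0$. It is at least $e^{(\lambda-o(1))t}$ for $t>0$ and at most this for $t<0$. Under $f_u$, the variable $G=z(t)$ is standard normal. The odds of $\{t>0\}$ under $f_{u+\lambda}$ are therefore at least
$$
\frac{\mathbb E[e^{\lambda((G-z_0)\wedge R)};\,G>z_0]}{\mathbb E[e^{-\lambda((z_0-G)\wedge R)};\,G<z_0]}-o(1).
$$
As $R\to\infty$, the ratio tends to $(1-\Phi(z_0-\lambda))/\Phi(z_0-\lambda)$. This proves the first inequality. The second follows by reflection. ∎

**Proof of Theorem 7.** Write $a=A+t/(\eta\sqrt n)$ and $\vartheta_u=\theta_M+u/\sqrt n$. The range of $t$ contains any fixed bounded set with probability tending to one. Then
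$$
\log f_{\vartheta_u}=G_u(t)+\sum_k\log p_k(t),\qquad G_u(t)=D\log(1+a\vartheta_u)+\sum_i\varepsilon_i\log r_i,
$$
where $r_i=r_a(X_i)$ and $p_k(t)=p_k(\varepsilon/r_a)$. Note that $dr_i/dt=-h_i/\sqrt n$.

*The data factor.* Condition (R) gives $KB=o(\sqrt n)$ and $V=o(\eta n)$. By Lemma 13, $\bar h=o_P(1)$ and $n^{-1}\sum_ih_i^2=s_M^2+o_P(1)$. In particular, $D=\eta n(1+o_P(1))$. Uniformly in $t$ and over $u=O(\sqrt V)$, we have $\vartheta_u^2=o_P(\eta)$ and
$$
\partial_u\partial_tG_u=\frac D{\eta n(1+a\vartheta_u)^2}=1+o_P(1), \tag{9}
$$
$$
\partial_t^2G_u=-\frac{D\vartheta_u^2}{\eta^2n(1+a\vartheta_u)^2}-\frac1n\sum_i\frac{\varepsilon_ih_i^2}{r_i^2}=-s_M^2+o_P(1). \tag{10}
$$

*The selection factors.* Put $y_k=-\log p_k$. Under the true law, (8) gives $\ell_1\ge\ell_0/2$ with probability tending to one. Hence $\sum_ky_k(0)=O_P(B)$, and on this event every $p_k(t)$ is positive.

Fix $k$, put $\pi_i=\rho_k/r_i$, and let $l(b,t)$ be the log probability of an inclusion vector $b$ on the kept observations. Summing over those observations,
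$$
l'=\frac1{\sqrt n}\sum_ih_i\frac{b_i-\pi_i}{r_i-\rho_k},\qquad
l''=\frac1n\sum_ih_i^2\Big(\frac{b_i-\pi_i}{(r_i-\rho_k)^2}-\frac{\rho_k}{r_i^2(r_i-\rho_k)}\Big).
$$
Let $\hat{\mathbb E}$ denote expectation over $b$ given that the rerun returns $M_k$. This conditional law has relative entropy at most $y_k$ with respect to a product law, so $\sum_i(\hat{\mathbb E}b_i-\pi_i)^2\le y_k/2$. Also, $(\log p_k)'=\hat{\mathbb E}l'$ and $(\log p_k)''\ge\hat{\mathbb E}l''$. Therefore, uniformly in $k$,
$$
|y_k'|\le C\sqrt{y_k},\qquad(\log p_k)''\ge-\frac{\rho_k}{1-\rho_k}(s_M^2+o_P(1))-C\sqrt{y_k/n}.
$$
The first inequality makes $\sqrt{y_k}$ Lipschitz. On bounded sets of $t$, it follows that
$$\sum_k\sqrt{y_k/n}=O_P\big(\sqrt{KB/n}+K/\sqrt n\big)=o_P(1).$$
With (10), this gives $\partial_t^2\log f_{\vartheta_u}\ge-Vs_M^2(1+o_P(1))$ there.

*Conclusion.* Rescale $t$ to $ts_M\sqrt V$ and $u$ to $u/(s_M\sqrt V)$. By (9) and the last bound, the hypotheses of Lemma 15 hold on events of probability tending to one. Theorem 6 gives $\Gamma(0)=O_P(1)$. Applying the lemma at zero shows that the interval $\{u:|\Gamma(u)|\le z_\alpha\}$ has tight endpoints. Applying it at the left endpoint bounds the length by $2z_\alpha+o_P(1)$. ∎

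**Proof of Theorem 8.** By (AL) and the joint CLT for the subsample sums, $\mathbb P(M=m)$ has a positive limit. It therefore suffices to prove the expansion unconditionally, with the procedure built from the fixed $m$.

Use the notation of the preceding proof. The law of large numbers gives (10), and
$$
G_u'(0)=\frac{D\vartheta_u}{\eta\sqrt n(1+A\vartheta_u)}-\frac1{\sqrt n}\sum_i\frac{\varepsilon_ih_i}{r_A(X_i)}.
$$
Given $A$, the count $D$ is $\mathrm{Binomial}(n,\eta(1+A\theta_m))$. Since $\vartheta_u=o(\sqrt\eta)$, the first term is $\sqrt n\vartheta_u+o_P(1)$. Given $(X,A)$, the normalized sum has mean $\sqrt n\bar h$ and variance $O(\eta)$. Thus, uniformly in $t$,
$$
G_u(t)-G_u(0)=-t\,(T+o_P(1))-\tfrac12t^2(s^2+o_P(1)). \tag{11}
$$

Fix $t$ and consider a rerun of query $k$. Given only $A$, the coordinates of its view are i.i.d., and an observation $x$ is included with probability
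$$\rho_k\frac{r_A(x)}{r_a(x)}=\rho_k\Big(1+\frac{t\,h_m(x)}{\sqrt n\,r_a(x)}\Big).$$
Each coordinate has $\chi^2$ divergence $O(1/n)$ from a coordinate of $Y_k$. The rerun view is therefore contiguous to $Y_k$, and (AL) holds for it too.

Given $(X,A,\varepsilon)$, the argument of $\psi_k$ in the rerun is a sum of independent terms. Its mean is
$$
\frac1{\sqrt n}\sum_i\frac{\varepsilon_i\zeta(X_i)}{r_a(X_i)}=\frac1{\sqrt n}\sum_i\frac{r_A(X_i)}{r_a(X_i)}\zeta(X_i)+O_P(\sqrt\eta)=Z+tc+o_P(1).
$$
Its covariance tends in probability to $(1-\rho_k)\Sigma/\rho_k$, and Lyapunov's condition holds in probability. The limit is nondegenerate and $\psi_k$ is almost everywhere continuous, so $p_k(t)=\Psi_k(Z+tc)+o_P(1)$.

Both $p_k$ and $\Psi_k$ lie in $[0,1]$. By Fubini's theorem, their difference tends to zero in probability in $L^1(dt)$ on bounded intervals. Equation (11) controls the tails of both integrals in $\mathcal P$. Finally, the limiting denominator is bounded away from zero in probability, because $(T,Z)$ is tight and each $\Psi_k$ is positive and continuous. ∎

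## C. Proofs of Section 6

Both proofs hide the target with a one-time pad, as in Hardt and Ullman (2014).

Let $J$ be a label in a finite set, let $(r_j)$ be signs, and let an observation be $(J,r_J)$. The queries will use only the labels. Given a sign-valued function $g$ of the label, the analyst announces
$$h(j,y)=y\,r_j\,g(j).$$
Then $h(X_i)=g(J_i)$, and the target is the population mean of $g(J)$.

We bound the supremum over $(r_j)$ below by the average over independent uniform signs. The table $(r_jg(j))_j$ is then uniform and independent of the labels, $\sigma$, $M$ and $g$. Together with $J_i$ and $g(J_i)$, it determines $X_i$. So every estimator is a randomized function of
$$\big(M,\ (J_i,\sigma_i,g(J_i))_{i\le n}\big). \tag{12}$$

**Proof of Theorem 10.** Let $J$ be uniform on $2n^3$ labels, and fix $u\in\mathbb R$. The seed assigns each label independently to a uniformly chosen query. For each of its labels $j$, query $k$ reports an independent sign $g(j)$ with mean
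$$
u\sqrt{V/n}-\lambda\,\mathbf 1\{j\text{ appears in subsample }k\},\qquad\lambda=\frac{uK}{(1-\rho)\sqrt{nV}}.
$$
These means tend to zero, since $V\asymp K=o(n)$ and $\lambda^2=O(u^2K/n)$.

*Entropy.* On average, query $k$ sees at most $n\rho/K$ of its own labels. Compare its output with independent signs of mean $u\sqrt{V/n}$. This shows that, given the assignment, the mutual information between its view and its output is $O(n\lambda^2/K)=O(u^2)$.

We use the strong functional representation lemma (Li and El Gamal, 2018, Theorem 1). It states that if $I=I(Y;O)<\infty$, then $O$ can be realized as a function of $Y$ and a variable $S$ independent of $Y$, with $H(O\mid S)\le I+\log_2(I+1)+4$, all in bits. Apply it independently to each query, for each assignment, and add the variables $S$ to the seed. The entropy given the seed is then $O(K(1+u^2))$, so (H) holds for large $n$.

Encode each answer by an independent uniform permutation, stored in the seed, of the finite set of all partial sign tables. This preserves the entropy given the seed and makes $M$ independent of the rest of (12).

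*The experiment.* We have $\theta_M=u\sqrt{V/n}+o_P(n^{-1/2})$ and $s_M=1+o_P(1)$. On the vanishing event $s_M<1/2$, let the analyst substitute a balanced sign function, so that (Var) holds.

With probability tending to one, the sampled labels are distinct. Given distinct labels, the pairs $(\sigma_i,g(J_i))$ are i.i.d., with
$$
\mathbb E[g(J_i)\mid\sigma_i]=u\sqrt{V/n}-\frac{\lambda N_i}K=\frac{u\,w_i}{\sqrt{nV}}.
$$
Since $\mathbb Ew_i^2=V$ and $\max_i|w_i|/\sqrt{nV}\to0$, their log likelihood ratio against $u=0$ is
$$
\sum_i\log\Big(1+\frac{u\,w_ig(J_i)}{\sqrt{nV}}\Big)=u\,G_n-\frac{u^2}2+o_P(1),\qquad G_n\Rightarrow\mathcal N(0,1).
$$
For such experiments, the asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every sequence of estimators $\tilde u$ satisfies
$$
\sup_{U\text{ finite}}\liminf_n\max_{u\in U}\mathbb P_u(|\tilde u-u|>z')\ge2(1-\Phi(z')).
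$$
Take $\tilde u=\tilde\theta\sqrt{n/V}$ and let $z'$ decrease to $z$. ∎

**Proof of Theorem 11.** Put $c=1+\log(1+1/\rho)$ and $d=\lfloor B/(2c)\rfloor\le n/2$. Give mass $1/n$ to each of the labels $1,\dots,d$. Divide the remaining mass equally between two more labels, on which $g$ equals $+1$ and $-1$. This ensures (Var).

Query $k$ reports the labels in $\{1,\dots,d\}$ that it sees and that have not yet been reported. Let $\tau_j$ be the round in which $j$ is reported, with $\tau_j=0$ if it never is. A union bound over the observations gives $\mathbb P(\tau_j=k)\le\rho(1-\rho)^{k-1}$ for $k\ge1$, so $\mathbb E\tau_j\le1/\rho$. The geometric law maximizes entropy for a given mean, so $H(\tau_j)\le c$. Hence $H(M)\le cd\le B$.

Consider two analysts. The first sets $g(j)=1$ for all $j\le d$. The second does the same, except that $g(j)=-1$ when $\tau_j=0$. With probability at least $1-n(1-\rho)^K$, every observation lies in some subsample. On this event, (12) is identical for the two analysts, so their estimates can be coupled to agree.

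Their targets differ by $2U/n$, where $U$ is at least the number of labels $j\le d$ absent from the sample. That number has mean at least $d/4$. Its variance is at most $d$, because the absence indicators are negatively correlated. Thus $U\ge d/5$ with probability tending to one. On both events, the common estimate has error at least $d/(5n)$ for one of the two analysts. ∎
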